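# Least-squares linear separators on data with noisy labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linearly inseparable; Classifiers; Label noise; Smoothed analysis

**ABSTRACT**

Given $n$ red and blue points in fixed dimension $d\ge 2$, the MinSum² problem asks for a hyperplane minimizing the sum of squared distances to the points it misclassifies. We ask whether noise in the colors makes the problem easier when the positions are generic but otherwise arbitrary. The hyperplanes that are best among their translates form a polyhedral surface, and we show that it can have $\Theta(n^d)$ vertices. If each color is flipped independently with a fixed probability $0<\eta<1/2$, the largest possible expected number of vertices is $\Theta(n^{d-3/4})$. As a consequence, an exact optimum for the noisy data can be found in expected time $O(n^{5/4}\log n)$ in the plane, and polynomially faster than $n^d$ in every higher dimension.

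## 1. Introduction

A training set often fails to be linearly separable because some of its labels are wrong. Geometric algorithms for such data are usually analyzed as if an adversary had chosen the wrong labels. In learning theory it is more common to assume that they occur at random [2]. We study what this assumption does to the cost of finding an exactly optimal classifier.

Aronov et al. [3] studied four measures of the error of a classifier. In the plane they minimize the largest distance to a misclassified point in $O(n\log n)$ time, and the sum of these distances in $O(n^{4/3})$ expected time. For the sum of squared distances, called MinSum², their bound is $O(n^2)$, and $O(n^d)$ in $\mathbb R^d$. They also solve planar MinSum² in time nearly linear in $n+X$, where $X$ is the complexity of a certain curve in the dual arrangement, and they ask whether $X$ can be quadratic. Later work includes dynamic algorithms [10] and conditional lower bounds [15] for other measures, and separability of points that are present at random [18]. We know of no earlier bound on $X$ below the trivial one for noisy labels.

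Let $P=R\cup B$ be a set of $n\ge d+2$ red and blue points in $\mathbb R^d$, with $d\geq 2$ fixed. For $z=(w,w_0)\in\mathbb R^{d+1}$, put $\ell_p(z):=w\cdot p-w_0$. If $w\ne0$, the positive multiples of $z$ represent an oriented hyperplane $h$. It *misclassifies* the red points with $\ell_p>0$ and the blue points with $\ell_p<0$. These points form the set $\Xi=\Xi(h)$, and the coloring is *inseparable* if $\Xi(h)\ne\emptyset$ for all $h$. The MinSum² error is

$$s_2(h):=|w|^{-2}\sum_{p\in\Xi}\ell_p(z)^2 .$$

Its derivative with respect to $w_0$ is $-2|w|^{-2}\Phi(z)$, where

$$\Phi(z):=\sum_{p\in R}\max\{\ell_p(z),0\}+\sum_{p\in B}\min\{\ell_p(z),0\}.$$

Call $h$ *balanced* if $\Xi\neq\emptyset$ and $\Phi(z)=0$, that is, if $h$ contains the centroid of the points it misclassifies. For an inseparable coloring, each oriented hyperplane has exactly one balanced translate, and this is its translate of least error [3, Section 2.3]. We define

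$$X:=\text{the number of balanced oriented hyperplanes containing at least } d-1 \text{ points of } P.$$

For inseparable sets in the plane this is the quantity of [3], with both orientations counted.

A random coloring is *$\eta$-noisy*, for $0<\eta\le1/2$, if the colors are independent and each point receives each color with probability at least $\eta$. An example is an arbitrary coloring in which each color is then flipped with probability $\eta$. The coloring is *fair* if $\eta=1/2$. This is a smoothed analysis in the sense of Spielman and Teng [16], except that no point is moved. The points may form tight clusters at arbitrarily many scales.

For a nonempty $S\subseteq P$, let $c(S)$ be its centroid and let $V_S:=\sum_{p\in S}(p-c(S))(p-c(S))^{T}$. Throughout, $P$ is assumed to be *generic* in the following sense, which excludes only a set of measure zero.

**(G1)** Any $d$ points of $P$ span a hyperplane, and it contains $c(S)$ only if $S$ is a subset of these $d$ points. In particular, any $d+1$ points are affinely independent.

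**(G2)** The positive eigenvalues of each $V_S$ are simple. A hyperplane through $c(S)$ normal to a corresponding eigenvector contains no point of $P$.

*Outline of the paper.* Section 2 contains the main argument, a bound on the number of zeros of a random piecewise-linear function of one variable. Section 3 deduces that $\mathbb EX=O(n^{d-3/4}/\eta)$. Section 4 shows that this is tight for each fixed $0<\eta<1/2$. It also shows that without noise $X$ can reach $\Theta(n^d)$, which answers the question of [3]. Section 5 treats fair colorings, and Section 6 gives the algorithms. Table 1 lists the results.

**Table 1.** Bounds for the worst generic input. The last two rows are expectations. The running times in the first row are from [3].

| Coloring | $X$ | Time, $d=2$ | Time, $d=3$ | Time, $d\ge4$ |
|---|---|---|---|---|
| Arbitrary | $\Theta(n^d)$ | $O(n^2)$ | $O(n^3)$ | $O(n^d)$ |
| $\eta$-noisy, fixed $\eta<1/2$ | $\Theta(n^{d-3/4})$ | $O(n^{5/4}\log n)$ | $n^{9/4}\log^{O(1)}n$ | $O(n^{d-\frac{3d}{4d+4}+\varepsilon})$ |
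| Fair | $\Theta(n^{d-1})$ | $O(n\log n)$ | $n^{2}\log^{O(1)}n$ | $O(n^{d-\frac{d}{d+1}+\varepsilon})$ |

## 2. One dimension

We begin with the behavior of $\Phi$ on a one-dimensional family of classifiers. Let $t_1<\dots<t_m$ be real numbers, called *breakpoints*, and let $\ell_i(t)=\alpha_i(t-t_i)$ with $\alpha_i\ne0$. Independently for each $i$, let $\varphi_i$ be either $\max\{\ell_i,0\}$ or $\min\{\ell_i,0\}$, each with probability at least $\eta$. Let $Z$ be the number of connected components of the zero set of $f:=\sum_i\varphi_i$. Clearly $Z\le m+1$. All implied constants in this section are absolute.

**Theorem 1.** *For every choice of the $t_i$ and $\alpha_i$, we have $\mathbb EZ=O(m^{1/4}/\eta)$.*

Zeros of similar functions have been studied for neural networks with random, symmetrically distributed weights [7,12]. Here the weights are arbitrary, and the mean of $f$ may oscillate. We divide the line into blocks and show that any large family of blocks contains one in which two zeros are unlikely.

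### 2.1. Active blocks

For $k=1,2,4,\dots$, divide $[t_1,t_m]$ from left to right into closed *$k$-blocks*, each made of $k$ consecutive intervals $[t_i,t_{i+1}]$. The last block may be shorter. Stop when a single block remains. The blocks form a binary tree, and there are at most $2m/k$ blocks for each $k$.

A block is *active* if it meets at least two components of the zero set. A block with no breakpoint in its interior is never active, since $f$ is affine on it. By induction, the number of components meeting a block is at most one plus the number of active blocks in its subtree. Allowing for the two unbounded intervals, we get

$$Z\le 3+\#\{\text{active blocks}\}.\tag{1}$$

From now on we consider only blocks $I$ for which $K(I):=\{i: t_i\in\operatorname{int}I\}$ is nonempty. Define $a_I>0$ and $\tau_I\in\operatorname{int}I$ by

$$L_I(t):=\sum_{i\in K(I)}|\alpha_i|(t-t_i)=a_I(t-\tau_I),$$

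and let $\delta_I$ be the distance from $\tau_I$ to the nearer endpoint of $I$. For $i\notin K(I)$ we have $\varphi_i=\xi_i\ell_i$ on $I$. The variables $\xi_i\in\{0,1\}$ are independent and take each value with probability at least $\eta$.

**Lemma 2.** *If $I$ is active, then $\sum_{i\notin K(I)}\xi_iv_i\in[-1,1]^2$, where*

$$v_i:=\left(\frac{\ell_i(\tau_I)}{2a_I\delta_I},\ \frac{\alpha_i}{a_I}\right).$$

**Proof.** Let $I=[u,u']$, and let $x<y$ be zeros of $f$ in $I$. For $i\in K(I)$, let $\sigma_i$ be the affine function that agrees with $\varphi_i$ at $x$ and $y$. The affine function $g:=\sum_{i\notin K(I)}\xi_i\ell_i$ then equals $-\sum_{i\in K(I)}\sigma_i$.

We claim that $|\sigma_i|\le|\ell_i|$ at both $u$ and $u'$. If $t_i\notin(x,y)$, then $\sigma_i$ is $0$ or $\ell_i$. Otherwise, by symmetry, assume that $\varphi_i(x)=0$. Then

$$\sigma_i(t)=\alpha_i\,\frac{y-t_i}{y-x}\,(t-x).$$

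The claim at $u$ holds because the fraction is less than $1$ and $x-u\le t_i-u$. At $u'$ it holds because $\frac{y-t_i}{y-x}\le\frac{u'-t_i}{u'-x}$.

Summing over $K(I)$ gives $|g(u)|\le a_I(\tau_I-u)$ and $|g(u')|\le a_I(u'-\tau_I)$. Hence the slope of $g$ is at most $a_I$ in absolute value, and by interpolation

$$|g(\tau_I)|\le 2a_I\frac{(\tau_I-u)(u'-\tau_I)}{u'-u}\le2a_I\delta_I.\qquad\square$$

### 2.2. A concentration estimate

The next lemma is an inequality of Kolmogorov–Rogozin type, proved by the Fourier method of Esseen [9] and Halász [11]. We use Esseen's inequality [17, Lemma 7.17]: every random vector $Y\in\mathbb R^2$ satisfies

$$\Pr\big(Y\in[-1,1]^2\big)=O\Big(\int_{|y|\le1}\big|\mathbb Ee^{\mathrm i\,y\cdot Y}\big|\,dy\Big).$$

**Lemma 3.** *Let $v_i\in\mathbb R^2$ be finitely many vectors, not all zero, and let the $\xi_i$ be as above. Put*

$$N_1:=\sum_i\min\{1,|v_i|^2\},\qquad N_2:=\min_{|e|=1}\sum_i\min\{1,(v_i\cdot e)^2\}.$$

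*Then $\Pr\big(\sum_i\xi_iv_i\in[-1,1]^2\big)=O\big(\eta^{-1}N_1^{-1/2}(1+N_2)^{-1/2}\big)$.*

**Proof.** If $\Pr(\xi_i=1)=\rho$, then

$$|\mathbb Ee^{\mathrm i\theta\xi_i}|^2=1-2\rho(1-\rho)(1-\cos\theta)\le e^{-\eta(1-\cos\theta)}.$$

So the integrand in Esseen's inequality is at most $F(y)^2$, where

$$F(y):=\exp\Big(-\sum_i\psi_i(y)\Big),\qquad \psi_i(y):=\frac\eta4\big(1-\cos(v_i\cdot y)\big).$$

We need two facts. First, for nonnegative weights $\omega_i$ with sum $1$, convexity gives

$$F\le\sum_{i:\,\omega_i>0}\omega_i\,e^{-\psi_i/\omega_i}.\tag{2}$$

Second, for $\beta>0$, $x\ne0$ and any $\theta$,

$$\int_{-1}^1e^{-\beta(1-\cos(xs+\theta))}\,ds=O\big((\beta\min\{1,x^2\})^{-1/2}\big).\tag{3}$$

Indeed, $[-1,1]$ is covered by at most $1+|x|$ periods, each contributing $O(|x|^{-1}\beta^{-1/2})$.

Fix a point $y_0$ and a unit vector $e$. Apply (2) with weights proportional to $\min\{1,(v_i\cdot e)^2\}$, and then (3). Using $F\le1$ instead when $N_2\le1$, we obtain

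$$\int_{-1}^1F(y_0+se)\,ds=O\big((\eta(1+N_2))^{-1/2}\big).\tag{4}$$

Now apply (2) to one factor of $F^2$, with $\omega_i=\min\{1,|v_i|^2\}/N_1$. In the $i$th term write $y=rv_i/|v_i|+se$, where $e$ is a unit vector orthogonal to $v_i$, and enlarge the domain to $|r|,|s|\le1$. Since $\psi_i$ depends only on $r$, we can integrate the other factor $F$ over $s$ by (4). By (3), the remaining integral of $e^{-\psi_i/\omega_i}$ over $r$ is $O((\eta N_1)^{-1/2})$. Summing with the weights $\omega_i$ proves the lemma. □

### 2.3. Finding a dominated block

We next find a block for which $N_1$ and $N_2$ are both large. This step is deterministic.

**Lemma 4.** *Let $\gamma=1/200$. Any family of $j\ge4$ blocks with disjoint interiors contains a block $I$ such that*

(a) *at least $\gamma j$ other blocks $J$ of the family satisfy $|L_J(\tau_I)|\ge\gamma j\,a_I\delta_I$;*

(b) *for every $t\in\mathbb R$, at least $\gamma j$ other blocks $J$ of the family satisfy $|L_J(t)|\ge\gamma a_I(|t-\tau_I|+\delta_I)$.*

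**Proof.** Put $q:=\lfloor j/4\rfloor\ge j/7$. The $L_J$ are pairwise linearly independent vectors in the two-dimensional space of affine functions. As in the construction of an Auerbach basis, remove a pair whose determinant is largest in absolute value. By Cramer's rule, each remaining $L_I$ is a combination of this pair with coefficients in $[-1,1]$. Do this $q$ times. Then, for each remaining $I$ and each $t$, at least $q$ removed blocks $J$ satisfy

$$|L_J(t)|\ge\tfrac12a_I|t-\tau_I|.\tag{5}$$

At least $2q$ blocks remain. Let $\mathcal L$ be the leftmost $q$ of them and $\mathcal R$ the rightmost $q$, and let $o$ be a point separating the two groups. Put $I$ in *class* $s\in\mathbb Z$ if $2^s\le|\tau_I-o|<2^{s+1}$. Let $q_s$ and $q'_s$ count the blocks of class $s$ in $\mathcal L$ and $\mathcal R$.

The intervals $(\tau_I-\delta_I,\tau_I+\delta_I)$ of class $s$ in $\mathcal L$ are disjoint and lie in $[o-2^{s+2},o]$. For these blocks $\sum\delta_I\le2^{s+1}$, and so $\sum\sqrt{\delta_I}\le(2^{s+1}q_s)^{1/2}$. The same holds for $\mathcal R$. Applying the Cauchy–Schwarz inequality for each value of $s-s'$, we get

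$$\sum_{I\in\mathcal L,\,J\in\mathcal R}\frac{\sqrt{\delta_I\delta_J}}{|\tau_I-\tau_J|}\le2\sum_{s,s'}2^{-|s-s'|/2}\sqrt{q_sq'_{s'}}\le2q\sum_{r\in\mathbb Z}2^{-|r|/2}\le12q.$$

Thus at least $q^2/2$ terms on the left are at most $24/q$. For each such pair,

$$\frac{|L_J(\tau_I)|}{a_I\delta_I}\cdot\frac{|L_I(\tau_J)|}{a_J\delta_J}=\frac{(\tau_I-\tau_J)^2}{\delta_I\delta_J}\ge\Big(\frac q{24}\Big)^2.$$

Charge the pair to $I$ if the first factor is at least $q/24$, and to $J$ otherwise. One of the $2q$ blocks is charged at least $q/4$ times. Call it $I$. At least $q/4$ blocks $J$ have $|L_J(\tau_I)|\ge qa_I\delta_I/24$, which proves (a).

If $|t-\tau_I|\ge\delta_I/2$, then (b) follows from (5). Otherwise $|t-\tau_J|\ge|\tau_I-\tau_J|/2$ for all $J\ne I$, because $|\tau_I-\tau_J|\ge\delta_I$. The blocks found for (a) then satisfy

$$|L_J(t)|\ge \frac{a_I\delta_I}{48}\ge \frac{a_I(|t-\tau_I|+\delta_I)}{72}.\qquad\square$$

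### 2.4. Counting the zeros

**Proof of Theorem 1.** Fix $k$, and order the $k$-blocks so that their probabilities of being active are $\pi_1\ge\pi_2\ge\cdots$. For $j\ge4$, apply Lemma 4 to the first $j$ blocks. The resulting block $I$ is active with probability at least $\pi_j$.

We estimate $N_1$ and $N_2$ for the vectors $v_i$ of Lemma 2. The sets $K(J)$ are disjoint and have at most $k$ elements. Therefore, for any reals $x_i$,

$$\sum_{i\in K(J)}\min\{1,x_i^2\}\ge\min\Big\{1,\frac1k\Big(\sum_{i\in K(J)}|x_i|\Big)^2\Big\}.\tag{6}$$

Note also that $\sum_{i\in K(J)}|\ell_i(t)|\ge|L_J(t)|$ for all $t$.

For each block $J$ in (a), the absolute values of the first coordinates of the $v_i$, $i\in K(J)$, add up to at least $\gamma j/2$. By (6),

$$N_1=\Omega\big(j\min\{1,j^2/k\}\big).$$

Next let $e=(e_1,e_2)$ be a unit vector with $e_1\ne0$, and put $t:=\tau_I+2\delta_Ie_2/e_1$. Then $v_i\cdot e=e_1\ell_i(t)/(2a_I\delta_I)$. Each block $J$ in (b) therefore satisfies

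$$\sum_{i\in K(J)}|v_i\cdot e|\ge\gamma\big(|e_2|+|e_1|/2\big)\ge\gamma/2 .$$

By (6), and by continuity when $e_1=0$, we get $N_2=\Omega(j/k)$.

Lemmas 2 and 3, together with $\pi_j\le1$, now give

$$\eta\,\pi_j=O\Big(\min\{1,\ k^{1/2}j^{-3/2}\}+\min\{j^{-1/2},\ k^{1/2}j^{-1}\}\Big).$$

This also holds trivially for $j<4$. It remains to sum over $j\le2m/k$ and over the powers of two $k$.

The sum of the first minimum over $j$ is $O(\min\{m/k,k^{1/3}\})$. This decreases geometrically on both sides of $k=m^{3/4}$, so its total is $O(m^{1/4})$.

For $k\ge\sqrt m$, the second minimum sums to $O(\sqrt{m/k})$. For $k<\sqrt m$, bound it by the weighted geometric mean $k^{3/8}j^{-7/8}$ of its two entries, which sums to $O(k^{1/4}m^{1/8})$. Both ranges of $k$ contribute $O(m^{1/4})$. The theorem follows from (1). □

## 3. From one to higher dimensions

We first check that almost every point set is generic. For (G1), move a point of $S$ that is not among the $d$ given points. For (G2), a repeated positive eigenvalue forces a nonzero polynomial in the coordinates, a discriminant, to vanish. A point $p\notin S$ can be moved off the hyperplanes in question. For $p\in S$, put $S'=S\setminus\{p\}$, $x=p-c(S')$ and $\kappa=1-1/|S|$. Then $p-c(S)=\kappa x$ and $V_S=V_{S'}+\kappa xx^T$. A violation makes $x$ orthogonal to an eigenvector of $V_{S'}$ with positive eigenvalue, which confines $p$ to finitely many hyperplanes.

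**Observation 5.** *Let $A,M\subseteq P$ be disjoint, with $|A|=d-1$ and $|M|\ge2$. Then $A$ and $c(M)$ span a hyperplane that contains no point of $P\setminus A$.*

Indeed, for $p\notin A$ the hyperplane through $A\cup\{p\}$ misses $c(M)$ by (G1).

A balanced hyperplane misclassifies at least two points. Hence each hyperplane counted by $X$ contains exactly $d-1$ points of $P$, and is determined up to orientation by these points and $\Xi$.

Fix a set $A$ of $d-1$ points. The vectors $z$ with $\ell_p(z)=0$ for all $p\in A$ form a plane $W$. On $W$, the other $m=n-d+1$ forms $\ell_p$ are nonzero and pairwise non-proportional. Only finitely many rays of $W$ can be balanced under any coloring. So we can choose a basis $z_0,z_1$ of $W$ such that $\pm z_1$ are never balanced and none of the $m$ forms vanishes at $z_1$.

On each of the two lines $t\mapsto\pm(z_0+tz_1)$, the function $\Phi$ has the form studied in Section 2. Every balanced hyperplane through $A$ gives a zero on one of these lines. This zero is isolated: $\Xi$ stays nonempty near it, so all nearby zeros are balanced, and there are only finitely many of those. Summing over the $\binom n{d-1}$ sets $A$, we have proved

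**Theorem 6.** *Let $P$ be a generic set of $n$ points in $\mathbb R^d$. Every coloring has $X=O(n^d)$, and every $\eta$-noisy coloring has $\mathbb EX=O(n^{d-3/4}/\eta)$. The implied constants depend only on $d$.*

## 4. Higher dimensions: lower bounds

**Theorem 7.** *Fix $d\ge2$ and $0\le\eta<1/2$. For all large $n$ there is a colored generic set of $n$ points in $\mathbb R^d$ with the following property. If each color is flipped independently with probability $\eta$, then $\mathbb EX=\Omega(n^{d-3/4})$. For $\eta=0$, the coloring is inseparable and $X=\Omega(n^d)$.*

**Proof.** At most half of the points are used to make the balanced hyperplane swing back and forth across the origin as it turns. The others form a small cluster at the origin. Points may coincide until the final perturbation.

Put $u_s:=(-s,1,0,\dots,0)$. A *pair at $s$* consists of $u_s$ and $-u_s$, with the same initial color. Consider a vector $z$ with $w_0=0$ and $(w_1,w_2)=(1,t)$. The expected contribution of a pair at $s$ to $\Phi(z)$ is $(1-2\eta)|t-s|$ if the pair is initially red, and the negative of this if it is blue.

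The gadget $G_s$ has one pair at each of $s-1$ and $s+1$, red for even $s$ and blue for odd $s$. It also has two pairs at $s$ of the other color. Its expected contribution is

$$(-1)^s(1-2\eta)\big(|t-s+1|-2|t-s|+|t-s-1|\big).$$

This equals $2(-1)^s(1-2\eta)$ at $t=s$ and vanishes at all other integers.

Take $q$ copies of each of $G_1,\dots,G_m$, where

$$q:=1+\lceil8\eta m^3/(1-2\eta)^2\rceil$$

and $m$ is the largest integer with $8qm\le n/2$. Thus $m=\Theta(n^{1/4})$ for $\eta>0$, and $m=\Theta(n)$ for $\eta=0$. Let $Y_s$ be the total contribution of the gadgets at $t=s\in\{1,\dots,m\}$. Then

$$\mathbb EY_s=2(-1)^s(1-2\eta)q,\qquad \operatorname{Var}Y_s\le8qm\cdot\eta m^2.$$

By Chebyshev's inequality, $(-1)^sY_s>0$ with probability at least $3/4$. So $Y_sY_{s+1}<0$ with probability at least $1/2$.

The remaining $n'\ge n/2$ points form a scaled copy $\varepsilon Q$ of a set $Q$ in general position. We choose $Q$ so that, for each $(d-1)$-subset, the vectors orthogonal to its affine hull project bijectively onto the first two coordinates. Almost every $Q$ has this property. We also let $Q$ contain a red simplex with a blue point in its interior.

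For a $(d-1)$-subset $A$ of the cluster, let $z_{A,s}$ represent the hyperplane through $A$ with $(w_1,w_2)=(1,s)$. For every coloring, $\Phi(z_{A,s})\to Y_s$ as $\varepsilon\to0$. There are finitely many colorings, sets $A$ and values $s$. Hence, for small $\varepsilon$, $\Phi(z_{A,s})$ has the sign of $Y_s$ whenever $Y_s\ne0$. This persists under a small perturbation that makes the whole set generic.

For $\eta=0$ the coloring is inseparable by the choice of $Q$. For $\eta>0$, form disjoint groups of $d+2$ points. Each group is colored according to its Radon partition, and hence inseparably, with probability at least $\eta^{d+2}$. For large $n$ the coloring is therefore separable with probability at most $1/4$.

Thus, for each $s<m$, with probability at least $1/4$ the coloring is inseparable and $Y_sY_{s+1}<0$. In that event, for every $A$, the open segment from $z_{A,s}$ to $z_{A,s+1}$ contains a balanced hyperplane. Different values of $s$ give different normals, and different sets $A$ give different hyperplanes by Observation 5. Hence $\mathbb EX\ge\frac{m-1}4\binom{n'}{d-1}$. □

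## 5. Higher dimensions: fair colorings

For $|S|\ge d+1$, the matrix $V_S$ is positive definite. Let $h_S$ be the orthogonal least-squares fit of $S$. It is the hyperplane through $c(S)$ normal to the eigenvector of the smallest eigenvalue of $V_S$.

**Lemma 8.** *An oriented hyperplane $h$ with $s_2(h)>0$ is a local minimum of $s_2$ if and only if $S=\Xi(h)$ has at least $d+1$ points and $h$ is an orientation of $h_S$. Such a hyperplane contains no point of $P$.*

**Proof.** Let $E_S$ be the sum of squared distances from $S$ to a variable hyperplane. Near $h$, the functions $s_2$ and $E_S$ differ only by the terms of points on $h$, and these terms have zero gradient at $h$. So either of the two conditions makes $h$ a critical point of $E_S$. This means that $h$ contains $c(S)$ and that its normal is an eigenvector of $V_S$, with eigenvalue $s_2(h)>0$.

By (G2), $h$ avoids $P$, and so $s_2=E_S$ near $h$. A critical point of $E_S$ is a local minimum exactly when its eigenvalue is the smallest. The smallest eigenvalue is positive exactly when $|S|\ge d+1$. □

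Fair colorings can be handled by summing over all sign patterns. This device goes back to Cover's count of separable colorings [8] and to the sign-invariant analysis of the simplex method [1].

**Theorem 9.** *For a fair coloring of any generic set of $n$ points in $\mathbb R^d$, with $m=n-d+1$,*

$$\mathbb EX=2\binom n{d-1}\Big(1-\frac{m+1}{2^m}\Big).$$

*The expected number of local minima of $s_2$ with positive error is $2^{1-n}\sum_{i=d+1}^n\binom ni<2$.*

**Proof.** Choose $A$ and $M$ as in Observation 5, and an orientation of the hyperplane $h$ they determine. There are $2\binom n{d-1}(2^m-m-1)$ choices, and $X$ counts those with $\Xi(h)=M$. This event prescribes the color of each of the $m$ points off $h$, so it has probability $2^{-m}$.

Likewise, by Lemma 8, the local minima correspond to the sets $S$ with $|S|\geq d+1$ and the orientations of $h_S$ for which $\Xi=S$. Each such event has probability $2^{-n}$. □

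## 6. Higher dimensions: algorithms

We work on a real RAM and, as in [3], allow algebraic problems of constant size to be solved in constant time. Here these are eigenvector computations for $d\times d$ matrices. A separator, if there is one, is found in linear time [14], so assume that the coloring is inseparable. We extend the idea of [3, Theorem 13] and walk through the balanced hyperplanes.

The set $\Lambda:=\{z:\Phi(z)=0\}$ is the graph of a continuous function $w\mapsto w_0$, so $\Lambda\setminus\{0\}$ is connected. The hyperplanes $\ell_p=0$ cut $\mathbb R^{d+1}$ into pointed cones on which $\Phi$ is linear. They therefore cut $\Lambda$ into a complex of pointed polyhedral cones. Its rays and two-dimensional cones are the vertices and edges of a connected graph $G$.

At a vertex, at least $d-1$ of the forms $\ell_p$ vanish. Conversely, let $h$ be balanced, let $A=h\cap P$ have $d-1$ points, and put $M=\Xi(h)$. By Observation 5, the forms $\ell_a$, $a\in A$, and $\sum_{p\in M}\ell_p$ are linearly independent. So $h$ is a vertex, and $G$ has exactly $X$ vertices.

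The vertex $h$ has one edge for each $a\in A$ and each sign of $\ell_a$. Put $S=M\cup\{a\}$ if that sign misclassifies $a$, and $S=M$ otherwise. We follow the edge by rotating $h$ about the $(d-2)$-flat spanned by $A\setminus\{a\}$ and $c(S)$, until it meets a point of $P\setminus A$.

An optimal classifier lies in a cone of $\Lambda$. If $h$ is any vertex of that cone, the optimum misclassifies $M\cup T$ for some $T\subseteq A$. By Lemma 8, it is an orientation of $h_{M\cup T}$. It is thus enough to search $G$ depth-first and examine at most $2^d$ *candidates* at each vertex. They are computed in constant time from $A$ and the *moments* $|M|$, $\sum_Mp$ and $\sum_Mpp^T$.

To start, we find one point of $\Lambda\setminus\{0\}$ with the linear-time one-dimensional algorithm of [3, Theorem 3]. At most $d-1$ moves to the boundary of the current cone, each taking linear time, lead to a vertex.

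### 6.1. MinSum² for $d=2,3$

We maintain the moments of $M$ and the convex hulls of the points strictly on either side of $h$. Traversing an edge in either direction requires $O(1)$ updates. A rotation requires a tangent query to each hull, through a point if $d=2$ and through a line if $d=3$.

We keep a candidate only if it leaves both hulls strictly on their present sides and misclassifies exactly $T$ within $A$. This takes two extreme-point queries. The optimum passes the test, and the error of any candidate that passes is the eigenvalue already computed.

These updates and queries take $O(\log n)$ amortized time in the plane [4], and $\log^{O(1)}n$ expected amortized time in three dimensions [5]. The total time is $O((n+X)\log n)$ and $(n+X)\log^{O(1)}n$, respectively.

### 6.2. MinSum² for $d\ge4$

Here we use simplex range searching [6,13]. For $n\le\mu\le n^d$, a set of $n$ points with semigroup weights can be preprocessed in $O(\mu^{1+\varepsilon})$ time so that the total weight in an intersection of a constant number of halfspaces is found in $O(n^{1+\varepsilon}/\mu^{1/d})$ time.

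One query for each color gives the moments of the points misclassified by any hyperplane. This produces the candidates and evaluates their errors.

For rotations, rank the points at random. Start with any $p\notin A$, and query the open double wedge swept before $p$ is reached for its point of least rank. Replace $p$ by that point, and repeat until the wedge is empty. Each new point is uniformly distributed in the current wedge, so the expected number of queries is $O(\log n)$.

Choose $\mu=(nX)^{d/(d+1)}$, clipped to $[n,n^d]$, and guess $X$ by doubling. The expected time for a given coloring is

$$O\big(n^{\varepsilon}(n+(nX)^{d/(d+1)})\big).$$

All three running times are concave in $X$, so Theorems 6 and 9 give

**Theorem 10.** *Let $P$ be any generic set of $n$ points in fixed dimension $d$, with an $\eta$-noisy coloring. An optimal* MinSum² *classifier for the observed colors can be computed in expected time*

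- $O(\eta^{-1}n^{5/4}\log n)$ *for $d=2$;*
- $\eta^{-1}n^{9/4}\log^{O(1)}n$ *for $d=3$;*
- $O(\eta^{-1}n^{d-3d/(4d+4)+\varepsilon})$ *for $d\ge4$ and any fixed $\varepsilon>0$.*

*For fair colorings the bounds improve to those in the last row of Table 1. The algorithms need not know $\eta$, and their output is correct for every coloring.*

## 7. Conclusions

On generic point sets, any fixed noise rate strictly between $0$ and $1/2$ lowers the worst-case exponent of $X$ by exactly $3/4$, and fair colors lower it by $1$. Our bounds on $X$ are tight in $n$, but we have not determined their best dependence on $\eta$.

We do not claim that the running times are optimal. The algorithms visit the whole surface $\Lambda$, although for fair colors it carries fewer than two local minima on average. It remains open how many local minima survive noise of rate $\eta<1/2$, and whether the best one can be found without traversing $\Lambda$.
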